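# Linear, Square-Root, Then Flat: The Speedup of Personalized Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in different environments can share a representation and still keep their own policies. We determine how many samples this saves. We consider $K$ agents whose horizon-$H$ MDPs are linear in a common unknown $r$-dimensional feature map, drawn from an arbitrary class with metric entropy $p$. Their rewards, transitions and initial distributions are otherwise unrelated, and no exploration, mixing or diversity condition is imposed. For fixed $r\ge2$ and $H$, the minimax number of episodes per agent needed for average optimality gap $\epsilon$ is

$$\tilde\Theta\Big(\frac1{\epsilon^2}\Big(1+D\sqrt{\frac pK}+\frac{Dp}K\Big)\Big).$$

Here $D$ is at most the number of actions, and the lower bound holds whenever $p\gtrsim\log D$. The speedup is therefore linear up to $K=p$, grows as $\sqrt K$ up to $K=D^2p$, and then stops. In the last regime each agent needs $\tilde O(r^7H^5/\epsilon^2)$ episodes, whatever the action set and the class. For a shared linear subspace of $\mathbb R^d$, this removes $d$ from the per-agent cost. The results are statistical: the algorithm enumerates a net of the class.

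## 1 Introduction

A common design for personalized learning gives all agents one trunk and each agent its own head. In supervised learning its benefit is well understood. When the trunk is an $r$-dimensional subspace of $\mathbb R^d$, enough collaborators reduce each agent's problem from dimension $d$ to dimension $r$ [10, 11].

The same question is less settled in reinforcement learning. Wang, Yang and Su [1] analyze a federated actor–critic method with a shared subspace, following work on policy evaluation [2, 3]. They obtain stationarity guarantees assuming that every policy explores, every chain mixes, and the agents are diverse. They leave open whether the reduction from $d$ to $r$ can be established.

Exploration makes this question hard. An agent that does not know the trunk must try actions in every direction that some candidate trunk regards as relevant. Existing algorithms charge each agent for this, however many collaborators it has. The per-agent cost retains a factor $d$ in [4], a polynomial in the number of actions in [5], and an eluder dimension in [6]. To remove these factors, one must learn from agents whose own data are too scarce to show that a trunk is wrong.

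**Contributions.** We characterize the benefit of collaboration in low-rank MDPs with a shared, possibly nonlinear, trunk.

- We give an algorithm, **pFedEx**, that learns personalized policies with average global optimality gap $\epsilon$ from $\tilde O\big(r^7H^5\epsilon^{-2}(1+D\sqrt{p/K}+Dp/K)\big)$ episodes per agent. It needs no simulator and uses $\tilde O(rH^2)$ communication rounds. To our knowledge, it is the first guarantee for this problem in which the cost of exploring actions also vanishes as $K$ grows.
- We show that all three terms are necessary, even for centralized and fully adaptive algorithms. The dependence on $K$, $D$, $p$ and $\epsilon$ is thus optimal up to logarithms.
- The analysis has two main ingredients. A debiased pairwise comparison of trunks lets the noise from exploratory actions average out across agents. An assignment rule lets different groups of agents explore under different candidate trunks without overfitting.
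- We show that the server's broadcasts transfer. A new agent from the same population can replay them and learn at a cost polynomial in $r$ and $H$.

Related work, and the origin of the techniques we borrow, are discussed in Appendix A.

## 2 Preliminaries

**Markov decision process.** An episodic MDP has horizon $H$, a finite action set $\mathcal A$, an initial distribution $\eta$, and a countable state space $\mathcal S$. The state records the current step, and functions indexed by $h$ are evaluated only on states of step $h$. Action $a_h$ in state $s_h$ yields a random reward $R_h\ge0$ and a next state $s_{h+1}$. From any starting state, the rewards sum to at most one.

Let $J(\pi)$ be the expected return of a policy $\pi$, and let $J^*=\max_\pi J(\pi)$. The Bellman backup is

$$(\mathcal T_hV)(s,a)=\mathbb E[R_h+V(s_{h+1})\mid s_h=s,\ a_h=a].$$

**Optimal designs.** We use the Kiefer–Wolfowitz theorem [20] in the following form. For every linear space $\mathcal L\subseteq\mathbb R^{\mathcal A}$ there is a distribution $\rho$ on $\mathcal A$ such that

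$$\max_a g(a)^2\le\dim(\mathcal L)\sum_a\rho(a)g(a)^2\qquad\text{for all }g\in\mathcal L.\tag{1}$$

We fix one such $\rho$ for each $\mathcal L$ and call it the design of $\mathcal L$.

**Notation.** We write $\|g\|_s=\max_a|g(s,a)|$ and $\nu(F)=\mathbb E_{s\sim\nu}F(s)$. The projection of $x$ onto $[-\tau,\tau]$ is $[x]_\tau$, and its projection onto $[0,1]$ is $\mathrm{clip}(x)$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Problem Formulation

A server coordinates $K$ agents. Agent $k$ runs episodes in its own MDP, whose quantities carry the superscript $k$. The environments have independent randomness.

The agents know a class $\Phi$ of *trunks*, which are maps from $\mathcal S\times\mathcal A$ to the unit ball of $\mathbb R^r$. They also know a bound $U\ge1$.

**Assumption 1 (Shared trunk).** There is an unknown $\phi^*\in\Phi$ such that, for every $k$, $h$ and $V:\mathcal S\to[0,1]$,

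$$\mathcal T^k_hV=\phi^{*\top}\omega\quad\text{for some }\omega\in\mathbb R^r\text{ with }\|\omega\|\le U.$$

This holds for low-rank MDPs [16] with a common feature map and linear rewards. The next-state factors may differ arbitrarily across agents and need not lie in a known class.

Each agent runs at most $T$ episodes and outputs a policy $\hat\pi^k$. Performance is measured by

$$\mathrm{Gap}=\frac1K\sum_{k=1}^K\big(J^{k,*}-J^k(\hat\pi^k)\big).$$

Two quantities describe the class.

- The *action dimension* is $D=\max_s\dim\mathcal L_s\ge1$, where $\mathcal L_s=\mathrm{span}\{\phi(s,\cdot)^\top v:\phi\in\Phi,\ v\in\mathbb R^r\}$. Always $D\le|\mathcal A|$.
- The *entropy* is $p=1+\log|\Phi_0|$. Here $\Phi_0\subseteq\Phi$ is a finite $(Un)^{-1}$-net for the distance $\sup_{s,a}\|\phi(s,a)-\phi'(s,a)\|$, and $n$ is the algorithm's batch size.

For a finite class we take $\Phi_0=\Phi$. For a class that is Lipschitz in finitely many bounded parameters, $p$ is at most the number of parameters times a logarithm. For *linear trunks* $\phi=\mathbf B^\top\varphi$, with known features $\varphi$ in the unit ball of $\mathbb R^d$ and orthonormal $\mathbf B\in\mathbb R^{d\times r}$, we have $D\le d$ and $p=\tilde O(dr)$.

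**Remark 1 (On the structural assumption).** In [1], only the value functions are required to be linear in the trunk. Assumption 1 requires this of all backups, and we drop the exploration, mixing and diversity assumptions in exchange. For general trunks, linear values alone are not enough. Take a binary tree with one rewarding leaf [24], and let $\Phi$ consist of the indicators of root-to-leaf paths. Every action-value function is a multiple of the true indicator at each step, with $r=1$, $D=2$ and $p=O(H)$. Yet finding the leaf requires $KT=\Omega(2^H)$.

## 4 Algorithm: Personalized Federated Exploration

Given $n$ and a sufficiently large absolute constant $C_0$, set

$$\iota=\log(8nrHKU),\qquad \Gamma=1+D\sqrt{p/K}+Dp/K,\qquad \sigma^2=r^3\iota\Gamma/n,$$

$$N=\lceil32rH\iota\rceil,\qquad \Delta=rH\sqrt N\,\sigma,\qquad m=\lceil r\sqrt N/\sigma\rceil,$$

$$\lambda=(Un)^{-2},\qquad \theta=C_0r\iota,\qquad \tau=D\theta\big(1+\sqrt{K/p}\big).$$

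We take $n$ large enough that $\Delta\le1$. Then $N\le n$, $m\le n$, and $n^{-1/2}\le\sigma\le\Delta$.

Each agent computes one optimistic value function for every $u\in\Phi_0$. We call $u$ a *hypothesis*, since it plays the role of a guess for $\phi^*$. All hypotheses share the same data. Every sample below comes from a fresh episode.

> **Algorithm 1: pFedEx**
>
> 1. Each agent takes $\pi^k_0$ to be the uniform policy and records its mean return $\hat J^k_0$ over $n$ episodes.
> 2. For $t=1,\dots,N$:
>    - Let $\nu^k_h$ be the law of $s_h$ under a policy drawn uniformly from $\pi^k_0,\dots,\pi^k_{t-1}$. Set $V^k_{H+1,u}=0$.
>    - For $h=H,\dots,1$, run the critic on states from $\nu^k_h$ with labels $Y_u=R_h+V^k_{h+1,u}(s_{h+1})$. Form $Q^k_{h,u}$ and $V^k_{h,u}$ by (5).
>    - Each agent reports the gains (6). The server's list assigns it a hypothesis $u^k_t$.
>    - Each agent takes $\pi^k_t$ greedy for $(Q^k_{h,u^k_t})_{h\le H}$ and records its mean return $\hat J^k_t$ over $n$ episodes.
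> 3. Each agent outputs the policy with the largest recorded return.

**Critic.** In one call, agent $k$ can draw a state from a law $\nu^k$, choose an action, and observe labels $(Y_u)_{u\in\Phi_0}$.

Let $\rho_s$ be the design of $\mathcal L_s$. Let $\rho^\phi_s$ be the design of the span of the coordinates of $\phi(s,\cdot)$. Let $\rho^{\phi,\phi'}_s$ be the design of the span of the coordinates of both $\phi(s,\cdot)$ and $\phi'(s,\cdot)$.

Let $\mathcal N$ be a minimal $n^{-1}$-net inside the ball of radius $2U\sqrt n$ in $\mathbb R^r$. Define the bounded predictors

$$g_{\phi,v}(s,a)=\frac{\phi(s,a)^\top v}{\max\{1,\|\phi^\top v\|_s/3\}}.$$

Each agent first draws $n$ samples $(s_i,a_i,(Y_{u,i})_u)$ with $a_i\sim\rho_{s_i}$ and computes two statistics. The coarse statistic is

$$\mathrm{LS}^k_u(\phi)=\min_{v\in\mathcal N}\sum_i\big(g_{\phi,v}(s_i,a_i)-Y_{u,i}\big)^2.$$

For the fine statistic, let $\kappa_s(a,a')=\sum_j\beta_j(a)\beta_j(a')$, where $(\beta_j)$ is an orthonormal basis of $\mathcal L_s$ in $L^2(\rho_s)$. The function $q_i=Y_{u,i}\,\kappa_{s_i}(\cdot,a_i)$ estimates the mean label of every action at $s_i$. Given a pair $(\phi,\phi')$, put $\tilde\rho_i=\rho^{\phi,\phi'}_{s_i}$. For $\chi\in\{\phi,\phi'\}$, let

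$$\Sigma_\chi=U^{-2}\mathbf I+\sum_{i,a}\tilde\rho_i(a)\chi(s_i,a)\chi(s_i,a)^\top,\qquad y_{\chi,i}=\sum_a\tilde\rho_i(a)\chi(s_i,a)q_i(a).$$

The fine statistic is

$$Z^k_u(\phi,\phi')=\sum_{i\ne j}\Big(y_{\phi',i}^\top\Sigma_{\phi'}^{-1}y_{\phi',j}-y_{\phi,i}^\top\Sigma_\phi^{-1}y_{\phi,j}\Big).\tag{2}$$

The server broadcasts a trunk $\hat\phi\in\arg\min_{\phi\in\Phi_0}\max_{u,\phi'\in\Phi_0}S_u(\phi,\phi')$, where

$$S_u(\phi,\phi')=\sum_k\Big\{[Z^k_u(\phi,\phi')]_\tau+D\big(\mathrm{LS}^k_u(\phi)-\mathrm{LS}^k_u(\phi')-\theta\big)_+\Big\}.\tag{3}$$

Each agent then draws $n$ new samples with $a\sim\rho^{\hat\phi}_s$. For each $u$, its head $\hat v^k_u\in\mathcal N$ minimizes the squared loss of $g_{\hat\phi,v}$ on these samples.

**Remark 2 (On deleting the diagonal).** With the terms $i=j$ included, (2) would be a difference of two ridge losses. Those terms can have mean of order $Dr$, and averaging over agents does not reduce a bias. Deleting them leaves a bias of order $r$. The factor $D$ then appears only in the variance, which averaging does reduce.

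**Actor.** After the critic call at step $h$, agent $k$ draws $m$ states $s_i\sim\nu^k_h$. Let $\psi_u=(u,\hat\phi)$ be the concatenated feature map, and define

$$\mathbf C_u(s)=\sum_a\rho^{u,\hat\phi}_s(a)\psi_u(s,a)\psi_u(s,a)^\top,\qquad\Lambda_u=\lambda\mathbf I+\sum_{i\le m}\mathbf C_u(s_i).$$

The bonus and the optimistic values are

$$b^k_{h,u}(s)=\min\Big\{1,\max_a\psi_u(s,a)^\top\Lambda_u^{-1}\psi_u(s,a)\Big\},\tag{4}$$

$$Q^k_{h,u}=\min\big\{1,\mathrm{clip}(\hat\phi^\top\hat v^k_u)+b^k_{h,u}\big\},\qquad V^k_{h,u}=\max_aQ^k_{h,u}(\cdot,a).\tag{5}$$

Let $\hat b^k_{h,u}$ be the mean of $b^k_{h,u}$ over $n$ further states from $\nu^k_h$. After step $1$, let $\hat V^k_u$ be the mean of $V^k_{1,u}$ over $n$ new initial states. The promised value and the gain of hypothesis $u$ are

$$O^k_{t,u}=\hat V^k_u-2N\sum_h\hat b^k_{h,u},\qquad G^k_{t,u}=\Big(O^k_{t,u}-\max_{j<t}\hat J^k_j\Big)_+\in[0,1].\tag{6}$$

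The server goes through the levels $\ell=1,\frac12,\frac14,\dots$ with $\ell\ge\Delta$. At level $\ell$ it repeats the following for as long as possible:

1. Find $u$ such that at least $\Delta K/\ell$ unassigned agents have $G^k_{t,u}\ge\ell$.
2. Append $(u,\ell)$ to a list, and set $(u^k_t,\ell^k_t)=(u,\ell)$ for all such agents.

The remaining agents receive a fixed default hypothesis and $\ell^k_t=0$. The server broadcasts only the list. Each agent finds its assignment as the first entry with $G^k_{t,u}\ge\ell$.

**Remark 3 (On the assignment rule).** The critic is accurate only on average over agents that use the same hypothesis. An agent choosing its own most optimistic hypothesis could therefore overfit. A single common hypothesis, on the other hand, may help only a few agents per round. The rule admits a group exactly when its size justifies the gain it claims.

## 5 Convergence Analysis

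Assumption 1 is in force throughout. We fix $\phi^\circ\in\Phi_0$ within distance $(Un)^{-1}$ of $\phi^*$.

### 5.1 Main Convergence Results

The first lemma controls the critic's error at the *worst action* of a typical state.

**Lemma 1 (Critic error).** Suppose that the labels of agent $k$ lie in $[0,2]$ and have conditional means $f^k_u=\phi^{*\top}\omega^k_u$ with $\|\omega^k_u\|\le U$. Let

$$e^k_u(s)=\min\big\{1,\|\hat\phi^\top\hat v^k_u-f^k_u\|_s\big\}.$$

Then, for arbitrary state laws $\nu^1,\dots,\nu^K$,

$$\mathbb E\max_{u\in\Phi_0}\frac1K\sum_k\nu^k\big((e^k_u)^2\big)\le C\sigma^2.$$

The lemma applies to each critic call in Algorithm 1, conditionally on all earlier data. The next two lemmas compare promised values with true values.

**Lemma 2 (Optimism).** In every round $t$,

$$\mathbb E\frac1K\sum_k\big(J^{k,*}-O^k_{t,\phi^\circ}\big)_+\le C\Delta.$$

**Lemma 3 (Coverage).** There are random variables $E^k_{t,u}\ge0$ such that, for every $t$,

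$$\mathbb E\max_u\frac1K\sum_k(E^k_{t,u})^2\le C\Delta^2.$$

Moreover, for each agent $k$, all but at most $N/4$ rounds satisfy

$$J^k(\pi^k_t)\ge O^k_{t,u}-E^k_{t,u}\qquad\text{with }u=u^k_t.\tag{7}$$

**Lemma 4 (Assignment).** Fix a round and drop its index. The list has at most $1/\Delta$ entries. For every $u$,

$$\frac1K\sum_k(G^k_u-2\ell^k)_+\le2\Delta\big(1+\log(1/\Delta)\big).\tag{8}$$

For all numbers $E^k_u\ge0$,

$$\frac1K\sum_k\ell^k\,\mathbf 1\{\ell^k\le2E^k_{u^k}\}\le\frac4\Delta\max_u\frac1K\sum_k(E^k_u)^2.\tag{9}$$

**Theorem 1 (Convergence).** Algorithm 1 uses $T\le7NHn$ episodes per agent and $O(rH^2\iota)$ communication rounds. Its output satisfies

$$\mathbb E[\mathrm{Gap}]\le C\iota\Delta\le C\sqrt{\frac{r^7H^5\iota^5}{T}\Big(1+D\sqrt{\frac pK}+\frac{Dp}K\Big)}.$$

Substituting $D\le d$ and $p=\tilde O(dr)$ gives the reduction from $d$ to $r$.

**Corollary 1 (Shared linear subspace).** For linear trunks, $\mathbb E[\mathrm{Gap}]\le\epsilon$ is achieved with

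$$T=\tilde O\Big(\frac{\mathrm{poly}(r,H)}{\epsilon^2}\Big(1+\frac{d^{3/2}}{\sqrt K}+\frac{d^2}K\Big)\Big).$$

If $K\ge d^3r$, then $T=\tilde O(r^7H^5/\epsilon^2)$ suffices.

The regret bound of Hu et al. [4] corresponds to $T=\tilde O(H^2r(d+d^2/K)/\epsilon^2)$. For fixed $r$ and $H$, Corollary 1 matches it when $K\le d$ and improves on it when $K\gg d$, by a factor of up to $d$.

### 5.2 A Matching Lower Bound

**Theorem 2 (Lower bound).** Let $A\ge2$ and $M\ge A^{12}$ be integers. There is a class $\Phi$ with $|\Phi|=M$, $D=A+1$, $|\mathcal A|=2A$, $r=2$, $H=1$ and $U=3$ that has the following property. For every $K$ and every $\epsilon\le1/32$, an algorithm with $\mathbb E[\mathrm{Gap}]\le\epsilon$ on all instances satisfying Assumption 1 needs

$$T\ge\frac c{\epsilon^2}\Big(1+D\sqrt{\frac pK}+\frac{Dp}K\Big).$$

This holds even if the algorithm sees all data and schedules the agents adaptively.

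Zero coordinates and reward-free steps extend the theorem to all $r\ge2$ and $H\ge1$. For fixed $r$ and $H$, the two theorems give the following worst-case picture, up to logarithms.

| Number of agents | Episodes per agent | Speedup over $K=1$ |
|---|---|---|
| $K\le p$ | $Dp/(K\epsilon^2)$ | $K$ |
| $p\le K\le D^2p$ | $D\sqrt{p/K}/\epsilon^2$ | $\sqrt{pK}$ |
| $K\ge D^2p$ | $1/\epsilon^2$ | $Dp$ |

The average in $\mathrm{Gap}$ cannot be replaced by a maximum. If all agents but one receive fair-coin rewards, the remaining agent faces Theorem 2 with $K=1$.

## 6 Transfer to a New Agent

The experiments in [1] suggest that a jointly learned trunk helps agents that took no part in training. Our algorithm has a provable property of this kind.

Call the server's trunks and lists its *transcript*. Given a transcript, an agent can run its side of Algorithm 1 alone. It needs only the trunks named in the transcript and the default hypothesis.

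**Corollary 2 (Transfer).** Suppose that the $K$ training MDPs and a new MDP are drawn independently from one distribution, and that all satisfy Assumption 1 with the same $\phi^*$. A new agent that replays the transcript has expected optimality gap at most

$$C\iota\Delta+\frac{CNH(p+\iota)}{\Delta K}.$$

Thus $K=\tilde O\big(p(D^2+rH^2/\epsilon^2)\big)$ training agents suffice for the new agent to reach gap $\epsilon$ in $\tilde O(r^7H^5/\epsilon^2)$ episodes.

## 7 Conclusion and Discussions

Heterogeneous agents with a common trunk can share both the cost of identifying it and the cost of exploring actions. In the worst case, the resulting speedup is linear only until the number of agents reaches the entropy of the class. It then grows as a square root and finally saturates.

Three questions remain open. First, the computation and the agents' messages scale polynomially in $|\Phi_0|$, and the heads are fitted over a net of size exponential in $r$. We do not give an efficient implementation. Second, we do not claim that the exponents of $r$ and $H$ are optimal. Third, Theorem 2 is a worst case over classes, and does not show that the middle term of Corollary 1 is necessary for linear trunks.

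# Appendices

## A Related Work

**Federated RL and personalization.** Linear speedup is known for identical environments [13], for shared transitions with personal rewards [14], and for personalized evaluation under low heterogeneity [15]. The works [1, 2, 3] study shared representations. The stationarity rate in [1] counts rounds in which each agent draws order $K^2$ samples. It therefore measures a different resource from our theorems, which count all episodes of an agent.

**Multi-task RL with exploration.** The closest works are [4, 5, 6]. Hu et al. [4] bound regret for linear trunks under a joint Bellman completeness condition, which is weaker than Assumption 1. Their conjecture that their bandit bound is tight allows adversarial action sets, which we do not treat. Cheng et al. [5] study shared low-rank MDPs with a known class of next-state factors. Their reward-free bound contains a term $H^5r|\mathcal A|^2/\epsilon^2$ for every $K$. Both bounds have smaller exponents of $r$ than ours. Lu et al. [6] allow nonlinear trunks of bounded eluder dimension.

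The transfer results in [5, 7] relate the new task to the old ones through span and reachability conditions. Corollary 2 instead assumes that tasks come from one population.

**Multi-task bandits.** For linear bandits on ellipsoids, Yang et al. [8] remove $d$ from the per-task term under task diversity. Duong et al. [9] treat sequential tasks without diversity, with an additive regret of order $d^2$ per task.

**Techniques.** Deleting diagonal terms is a classical way to remove bias [21], and products of independent estimates are used for subspace estimation in [11, 12]. Our clipping argument follows Catoni [22], and selection by pairwise comparisons is standard in robust estimation [23]. Sharing the entropy cost across tasks goes back to Baxter [25]. Quadratic-form bonuses and determinant arguments come from linear MDPs [19]. Policy mixtures and changing the distribution through the preceding step come from low-rank MDPs [16, 17, 18]. What we add is the comparison (2)–(3) under pair-specific designs, the assignment rule, and the lower bound.

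## B Notations and Preliminary Results

A volume bound gives $|\mathcal N|\le(1+4Un^{3/2})^r\le e^{2r\iota}$.

For every $f$ with values in $[0,2]$,

$$\min\{1,\|\phi^\top v-f\|_s\}\le\|g_{\phi,v}-f\|_s\le5\min\{1,\|\phi^\top v-f\|_s\}.\tag{10}$$

Indeed, if $\|\phi^\top v-f\|_s\le1$, no rescaling occurs. If rescaling occurs, then $\|g_{\phi,v}\|_s=3$, so the middle term is at least one. The middle term never exceeds five.

Call nonnegative variables $(W^k_j)_{k\le K,\,j\in\mathcal J}$ a *light family* if $|\mathcal J|\le|\Phi_0|^2$, they are independent across $k$, and $\mathbb Ee^{W^k_j}\le e^{3r\iota}$.

**Lemma 5.** A light family satisfies

$$\mathbb E\max_j\sum_k(W^k_j-4r\iota)_+\le2p,\qquad\mathbb E\max_j\frac1K\sum_kW^k_j\le4r\iota\Gamma.$$

*Proof.* We have $\mathbb Ee^{(W^k_j-4r\iota)_+}\le1+e^{-r\iota}\le1+1/K$. The product over $k$ is at most $e$. Now apply

$$\mathbb E\max_jX_j\le\log\sum_j\mathbb Ee^{X_j}.\tag{11}$$

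The second claim follows from the first. ∎

**Lemma 6.** Consider at most $|\mathcal N|$ functions $X_g$ of an observation. Suppose that $|X_g|\le49$ and $\mathbb EX_g^2\le49\mu_g$, where $\mu_g=\mathbb EX_g$. For $n$ i.i.d. observations, there is $W\ge0$ with $\mathbb Ee^W\le e^{3r\iota}$ such that, for all $g$,

$$\tfrac n2\mu_g-98W\le\sum_iX_{g,i}\le\tfrac{3n}2\mu_g+98W.$$

*Proof.* Let $t=1/98$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm tX_g}\le\exp(\pm t\mu_g+t\mu_g/2)$. Hence

$$W=t\max_g\Big(\Big|\sum_iX_{g,i}-n\mu_g\Big|-\frac{n\mu_g}2\Big)_+$$

satisfies $\mathbb Ee^W\le1+2|\mathcal N|\le e^{3r\iota}$. ∎

Lemma 6 applies to functions with values in $[0,25]$. It also applies to $X_g=(g-Y)^2-(f-Y)^2$ when $|g|\le3$, $Y\in[0,2]$ and $f=\mathbb E[Y\mid s,a]$. In that case $\mu_g=\mathbb E(g-f)^2$ and $|X_g|\le7|g-f|$.

## C Proof of Lemma 1 (Critic Error)

We omit $k$ and $u$ where possible. Note that $|\phi^{\circ\top}\omega-f|\le1/n$. Define the approximation error of a trunk by

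$$\mathcal R^k_u(\phi)=n\min_{v\in\mathcal N}\mathbb E_{s\sim\nu^k}\|g_{\phi,v}-f^k_u\|_s^2.$$

The fine statistic will control this error up to the threshold $\tau$, and the coarse statistic will control the excess.

### C.1 Moments of the fine statistic

Fix $\phi$, let $Z=Z^k_u(\phi,\phi^\circ)$, and condition on the states of the first batch.

Since $f(s_i,\cdot)\in\mathcal L_{s_i}$, expanding in the orthonormal basis gives $\mathbb Eq_i=f(s_i,\cdot)$. By (1), $\kappa_s(a,a)\le D$. Hence

$$\mathbb Eq_i(a)^2\le4\kappa_{s_i}(a,a)\le4D.$$

Let $\mathbf q$ and $\mathbf f$ be the vectors with entries $\sqrt{\tilde\rho_i(a)}\,q_i(a)$ and $\sqrt{\tilde\rho_i(a)}\,f(s_i,a)$. Divide them into $n$ blocks according to $i$. Then $\|\mathbf f_i\|^2\le4$. The blocks of $\boldsymbol\xi=\mathbf q-\mathbf f$ are independent and centered, with $\mathbb E\|\boldsymbol\xi_i\|^2\le4D$. In particular, $\mathrm{Cov}(\boldsymbol\xi_i)\preceq4D\mathbf I$.

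For $\chi\in\{\phi,\phi^\circ\}$, let $\mathbf X_\chi$ have rows $\sqrt{\tilde\rho_i(a)}\,\chi(s_i,a)^\top$. Put $\Pi_\chi=\mathbf X_\chi\Sigma_\chi^{-1}\mathbf X_\chi^\top$. Then $0\preceq\Pi_\chi\preceq\mathbf I$ and $\mathrm{tr}\,\Pi_\chi\le r$. The noiseless ridge loss is

$$L_\chi=\min_v\big\{\|\mathbf f-\mathbf X_\chi v\|^2+U^{-2}\|v\|^2\big\}=\mathbf f^\top(\mathbf I-\Pi_\chi)\mathbf f.$$

Taking $v=\omega$ shows that $L_{\phi^\circ}\le2$. We write $L=L^k_u(\phi)$ for $L_\phi$.

Let $\mathbf M=\Pi_{\phi^\circ}-\Pi_\phi$, and obtain $\mathbf M_0$ by setting its diagonal blocks to zero. Then $Z=\mathbf q^\top\mathbf M_0\mathbf q$ and $\mathbb EZ=\mathbf f^\top\mathbf M_0\mathbf f$. For either $\chi$,

$$\sum_i\|(\Pi_\chi)_{ii}\mathbf f_i\|^2\le\sum_i\mathbf f_i^\top(\Pi_\chi)_{ii}\mathbf f_i\le4r.\tag{12}$$

Since $\mathbf f^\top\mathbf M\mathbf f=L-L_{\phi^\circ}$, it follows that

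$$|\mathbb EZ-L|\le6r.\tag{13}$$

Next, $Z-\mathbb EZ=2\boldsymbol\xi^\top\mathbf M_0\mathbf f+\boldsymbol\xi^\top\mathbf M_0\boldsymbol\xi$. The first term has variance at most $16D\|\mathbf M_0\mathbf f\|^2$. The bound $\|(\mathbf I-\Pi_\chi)\mathbf f\|^2\le L_\chi$ and (12) give

$$\|\mathbf M_0\mathbf f\|\le\sqrt L+\sqrt2+4\sqrt r.$$

The second term has variance

$$4\sum_{i<j}\mathbb E(\boldsymbol\xi_i^\top\mathbf M_{ij}\boldsymbol\xi_j)^2\le32D^2\|\mathbf M\|_F^2\le64D^2r.$$

Thus, for an absolute constant $C_1$,

$$\mathrm{Var}(Z)\le C_1(DL+D^2r).\tag{14}$$

### C.2 Averaging the fine statistic

Put $B=9r+C_1D^2r/\tau$. We claim that, conditionally on the states,

$$\mathbb E\exp\big(-[Z]_\tau/\tau\big)\le\exp\Big(\frac{B-\min\{L,\tau\}/32}{\tau}\Big).\tag{15}$$

We use $\tau\ge C_0Dr$ with $C_0$ large.

Suppose first that $L\le\tau/4$. Then $|\mathbb EZ|\le L+6r\le\tau/2$. The inequality $e^{-[x]_1}\le1-x+x^2$ holds for all real $x$. By (13) and (14), the left side of (15) is at most

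$$1-\frac{L-6r}\tau+\frac{L+6r}{2\tau}+\frac{C_1(DL+D^2r)}{\tau^2}\le1-\frac L{4\tau}+\frac B\tau.$$

Suppose next that $L>\tau/4$. Then $\mathbb EZ\ge L/2\ge\tau/8$, and Chebyshev's inequality gives

$$\mathbb P(Z<\tau/16)\le16C_1(DL+D^2r)/L^2\le1/100.$$

The left side of (15) is then at most $e^{-1/16}+e/100\le e^{-1/32}$. This proves (15).

Define

$$\Xi_1=\max_{u,\phi}\sum_k\Big(\tfrac1{32}\min\{L^k_u(\phi),\tau\}-[Z^k_u(\phi,\phi^\circ)]_\tau\Big).$$

Independence across agents, (11) and (15) give

$$\mathbb E\,\Xi_1\le KB+2\tau p\le CKr\iota\Gamma.\tag{16}$$

The last step uses $D^2r/\tau\le D\sqrt{p/K}$ and $\tau p=C_0r\iota D(p+\sqrt{Kp})$.

### C.3 The coarse statistic

Apply Lemma 6 to the excess squared losses of $\{g_{\phi,v}:v\in\mathcal N\}$. This gives a light family $W^k_{u,\phi}$.

At each state, $g_{\phi,v}-f$ lies in $\mathcal L_s$. By (1), its mean square under $\rho_s$ is at least $\|g_{\phi,v}-f\|_s^2/D$. A net point next to $\omega$ shows that $\mathcal R(\phi^\circ)\le4$. Therefore

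$$\mathrm{LS}(\phi)-\mathrm{LS}(\phi^\circ)\ge\frac{\mathcal R(\phi)}{2D}-6-98(W_{u,\phi}+W_{u,\phi^\circ})\ge\frac{\mathcal R(\phi)}{2D}-\theta-\Omega_{u,\phi},\tag{17}$$

where

$$\Omega^k_{u,\phi}=98\big((W^k_{u,\phi}-4r\iota)_++(W^k_{u,\phi^\circ}-4r\iota)_+\big).$$

Let $\Xi_2=D\max_{u,\phi}\sum_k\Omega^k_{u,\phi}$. By Lemma 5,

$$\mathbb E\,\Xi_2\le CDp\le CK\Gamma.\tag{18}$$

### C.4 The selected trunk

The statistic (2) is antisymmetric in its two trunks. By (17) and the definition of $\Xi_1$, for all $u$ and $\phi$,

$$S_u(\phi^\circ,\phi)\le\Xi_1+\Xi_2.$$

The same facts and $D\theta\le\tau$ give

$$S_u(\phi,\phi^\circ)\ge\sum_k\Big(\tfrac1{32}\min\{L^k_u(\phi),\tau\}+\tfrac12\big(\mathcal R^k_u(\phi)-4\tau\big)_+\Big)-\Xi_1-\Xi_2.$$

Since $\hat\phi$ minimizes the largest score, for every $u$ we obtain

$$\sum_k\Big(\min\{L^k_u(\hat\phi),\tau\}+\big(\mathcal R^k_u(\hat\phi)-4\tau\big)_+\Big)\le64(\Xi_1+\Xi_2).\tag{19}$$

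We now compare $\mathcal R(\phi)$ with $L=L(\phi)$. The ridge minimizer $v$ satisfies $U^{-2}\|v\|^2\le L\le4n$, so some $v'\in\mathcal N$ lies within $1/n$ of it. At $s_i$, the function $\phi^\top v-\phi^{\circ\top}\omega$ lies in a space of dimension at most $2r$ whose design is $\tilde\rho_i$. By (1),

$$\|\phi^\top v'-f\|_{s_i}\le\sqrt{2r}\,\big(\|(\mathbf X_\phi v-\mathbf f)_i\|+1/n\big)+2/n.$$

By (10), $\sum_i\|g_{\phi,v'}-f\|_{s_i}^2\le Cr(L+1)$. Lemma 6 then gives a light family $W'^k_{u,\phi}$ with

$$\mathcal R(\phi)\le Cr(L+1)+CW'_{u,\phi}.$$

Use this bound when $L\le\tau$, and use $\mathcal R\le4\tau+(\mathcal R-4\tau)_+$ otherwise. In both cases,

$$\mathcal R(\phi)\le Cr\big(\min\{L,\tau\}+1\big)+CW'_{u,\phi}+\big(\mathcal R(\phi)-4\tau\big)_+.$$

Combining this with (16), (18), (19) and Lemma 5 yields

$$\mathbb E\max_u\frac1K\sum_k\mathcal R^k_u(\hat\phi)\le Cr^2\iota\Gamma.\tag{20}$$

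### C.5 The local heads

Condition on the first batch. Let $g^\dagger$ attain $\mathcal R(\hat\phi)$, and let $\hat g=g_{\hat\phi,\hat v}$. Write $\|\cdot\|_2$ for the $L^2$ norm under the sampling law of the second batch.

Since $\hat g$ minimizes the empirical loss, Lemma 6 gives a light family $W''^k_u$ with

$$n\|\hat g-f\|_2^2\le3n\|g^\dagger-f\|_2^2+CW''\le3\mathcal R(\hat\phi)+CW''.$$

At each state, $\hat g-g^\dagger$ lies in the span of the coordinates of $\hat\phi(s,\cdot)$. Thus (1) gives $\mathbb E_s\|\hat g-g^\dagger\|_s^2\le r\|\hat g-g^\dagger\|_2^2$. By (10) and the triangle inequality,

$$n\,\nu(e^2)\le n\,\mathbb E_s\|\hat g-f\|_s^2\le Cr\big(\mathcal R(\hat\phi)+W''\big).$$

The lemma follows from (20) and Lemma 5. ∎

## D Proof of Lemma 2 (Optimism)

Fix a round, an agent, a step $h$ and a hypothesis $u$. Let $f=\mathcal T_hV_{h+1,u}$, and let $e_{h,u}$ be the error defined in Lemma 1. We have $|\mathrm{clip}(\hat\phi^\top\hat v_u)-\min\{1,f\}|\le e_{h,u}$. With $\zeta_{h,u}=\sup_s(e_{h,u}(s)-b_{h,u}(s))_+$, this gives

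$$\min\{1,f\}-\zeta_{h,u}\le Q_{h,u}\le f+e_{h,u}+b_{h,u}.\tag{21}$$

For the rest of this proof, take $u=\phi^\circ$ and drop it from the notation.

**The error exceeds the bonus by little.** Write $f=\phi^{*\top}\omega$ and $z=(-\omega,\hat v)$. Then $\lambda\|z\|^2\le5/n$, and $\psi^\top z$ is within $1/n$ of $\hat\phi^\top\hat v-f$. Young's inequality gives

$$\|\psi^\top z\|_s\le\frac12\max_a\psi(s,a)^\top\Lambda^{-1}\psi(s,a)+\frac\lambda2\|z\|^2+\frac12\sum_{i\le m}\|\psi^\top z\|_{s_i}^2.$$

The map $x\mapsto\min\{1,x\}$ is subadditive on $[0,\infty)$, and

$$\min\big\{1,\tfrac12\|\psi^\top z\|_{s_i}^2\big\}\le e_h(s_i)^2+n^{-2}.$$

Since $m\le n$, it follows that $\zeta_h\le\sum_{i\le m}e_h(s_i)^2+5/n$. The states $s_i$ are drawn after the critic call. Lemma 1 therefore gives

$$\mathbb E\frac1K\sum_k\zeta^k_h\le Cm\sigma^2.\tag{22}$$

**The bonus is small.** Let $s\sim\nu_h$ be a fresh state, and put $x=\mathrm{tr}(\Lambda^{-1}\mathbf C(s))$. By (1), $\psi(s,a)\psi(s,a)^\top\preceq2r\,\mathbf C(s)$ for every $a$. Hence $b_h(s)\le2r\min\{1,x\}$.

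Diagonalizing $\Lambda^{-1/2}\mathbf C(s)\Lambda^{-1/2}$ shows that

$$\mathrm{tr}\big((\Lambda+\mathbf C(s))^{-1}\mathbf C(s)\big)\ge\frac x{1+x}\ge\frac12\min\{1,x\}.$$

The states $s,s_1,\dots,s_m$ are exchangeable, so the left side has mean at most $2r/(m+1)$. Thus

$$\mathbb E\,\hat b_h\le8r^2/m.\tag{23}$$

**Conclusion.** Optimal action values are at most one. Backward induction in (21) therefore gives $\eta(V_1)\ge J^*-\sum_h\zeta_h$. Hence

$$(J^*-O_{t,\phi^\circ})_+\le\sum_h\zeta_h+|\hat V-\eta(V_1)|+2N\sum_h\hat b_h.$$

By (22) and (23), the expected average over agents is at most

$$C\big(Hm\sigma^2+n^{-1/2}+NHr^2/m\big)\le C\Delta.\qquad∎$$

## E Proof of Lemma 3 (Coverage)

Fix an agent. For $2\le h\le H$, define

$$x_{j,h}=\mathbb E^{\pi_j}\phi^*(s_{h-1},a_{h-1}),\qquad\mathbf S_{t,h}=\lambda\mathbf I+\sum_{j<t}x_{j,h}x_{j,h}^\top.$$

Call round $t$ *covered* if $x_{t,h}^\top\mathbf S_{t,h}^{-1}x_{t,h}\le1$ for all these $h$. A violation at step $h$ at least doubles $\det\mathbf S_{t,h}$. The number of uncovered rounds is therefore at most

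$$Hr\log_2\big(1+(N+1)/\lambda\big)\le5rH\iota\le N/4.$$

Let $F:\mathcal S\to[0,1]$. Apply Assumption 1 to $F$ and to $0$, and subtract. This gives $w$ with $\|w\|\le2U$ and $\mathbb E^{\pi_j}F(s_h)=x_{j,h}^\top w$ for all $j$. In a covered round, Cauchy–Schwarz yields

$$\mathbb E^{\pi_t}F(s_h)\le\sqrt{w^\top\mathbf S_{t,h}w}\le\frac2n+\Big(\sum_{j<t}\big(\mathbb E^{\pi_j}F(s_h)\big)^2\Big)^{1/2}.$$

Since $F\ge0$ and $t\le N$, we conclude that

$$\mathbb E^{\pi_t}F(s_h)\le\frac2n+\min\Big\{N\nu_h(F),\ \sqrt{N\nu_h(F^2)}\Big\}.\tag{24}$$

This also holds for $h=1$, because $\nu_1=\eta$.

For every round and every $u$, define

$$E_{t,u}=\min\Big\{1,\ |\hat V_u-\eta(V_{1,u})|+\sum_h\Big(\sqrt{N\nu_h(e_{h,u}^2)}+N\big(\nu_h(b_{h,u})-2\hat b_{h,u}\big)_++\frac4n\Big)\Big\}.$$

Take $u=u_t$. Since $\pi_t$ is greedy, telescoping and (21) give

$$\eta(V_{1,u})-J(\pi_t)=\sum_h\mathbb E^{\pi_t}\big[(Q_{h,u}-\mathcal T_hV_{h+1,u})(s_h,a_h)\big]\le\sum_h\mathbb E^{\pi_t}\big[(e_{h,u}+b_{h,u})(s_h)\big].$$

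Apply (24) to $e_{h,u}$ and to $b_{h,u}$. Together with $O_{t,u}-J(\pi_t)\le1$, this proves (7) in every covered round.

It remains to bound the second moment. Using Cauchy–Schwarz, and $\min\{1,x\}^2\le x$ for the bonus terms,

$$E_{t,u}^2\le C\Big(|\hat V_u-\eta(V_{1,u})|^2+HN\sum_h\nu_h(e_{h,u}^2)+N\sum_h\big(\nu_h(b_{h,u})-2\hat b_{h,u}\big)_++\frac{H^2}{n^2}\Big).$$

We treat each term conditionally on the data preceding its batch.

- By Hoeffding's inequality, $W=n|\hat V_u-\eta(V_{1,u})|^2$ has $\mathbb P(W>x)\le2e^{-2x}$. Hence $\mathbb Ee^W\le3$, and these variables form a light family.
- Lemma 1 controls $\nu_h(e_{h,u}^2)$.
- By Lemma 6, $(\nu_h(b_{h,u})-2\hat b_{h,u})_+\le196W/n$ for a light family $W$.

By Lemmas 1 and 5, each of these three quantities has $\mathbb E\max_u\frac1K\sum_k(\cdot)\le C\sigma^2$. Therefore

$$\mathbb E\max_u\frac1K\sum_k(E^k_{t,u})^2\le CH^2N\sigma^2\le C\Delta^2.\qquad∎$$

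## F Proof of Lemma 4 (Assignment)

Each entry assigns at least $\Delta K$ new agents, so there are at most $1/\Delta$ entries.

For (8), fix $x\in[2\Delta,1]$ and take the level $\ell\in(x/2,x]$. An agent with $G^k_u\ge x>2\ell^k$ has $G^k_u\ge\ell$ and was still unassigned when level $\ell$ ended. There are fewer than $\Delta K/\ell\le2\Delta K/x$ such agents, since otherwise the level would have continued. Hence

$$\frac1K\sum_k(G^k_u-2\ell^k)_+\le\int_0^1\min\{1,2\Delta/x\}\,dx\le2\Delta\big(1+\log(1/\Delta)\big).$$

For (9), let $\bar E^2=\max_u\frac1K\sum_k(E^k_u)^2$. Let $\mathcal I$ be the group assigned by an entry $(u,\ell)$. Since $|\mathcal I|\ge\Delta K/\ell$,

$$\sum_{k\in\mathcal I}\ell\,\mathbf 1\{\ell\le2E^k_u\}\le\frac4\ell\sum_{k\in\mathcal I}(E^k_u)^2\le\frac{4K\bar E^2}\ell\le\frac{4|\mathcal I|\bar E^2}\Delta.$$

The groups are disjoint, and unassigned agents contribute zero. Summing proves (9). ∎

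## G Proof of Theorem 1 (Main Convergence)

Fix an agent and omit its index. Define

$$\delta_t=\Big(J^*-\max_{j\le t}\hat J_j\Big)_+,\qquad d_t=|\hat J_t-J(\pi_t)|,$$

$$\alpha_t=(J^*-O_{t,\phi^\circ})_++(G_{t,\phi^\circ}-2\ell_t)_+,\qquad\epsilon_t=\alpha_t+2\ell_t\mathbf 1\{\ell_t\le2E_{t,u_t}\}+d_t.$$

The sequence $\delta_t\in[0,1]$ is nonincreasing, and $\delta_{t-1}\le\alpha_t+2\ell_t$. Lemmas 2–4, $\mathbb Ed_t\le n^{-1/2}$ and $\log(1/\Delta)\le\iota$ give

$$\mathbb E\frac1K\sum_k\epsilon^k_t\le C\iota\Delta.\tag{25}$$

**Contraction.** We claim that every round satisfying (7) has

$$\delta_t\le\tfrac34\delta_{t-1}+\epsilon_t.\tag{26}$$

If $\ell_t\le2E_{t,u_t}$, then $\delta_t\le\delta_{t-1}\le\epsilon_t$. Otherwise $\ell_t>0$, so $O_{t,u_t}\ge\max_{j<t}\hat J_j+\ell_t$. By (7),

$$\hat J_t\ge\max_{j<t}\hat J_j+\ell_t/2-d_t.$$

Since $\ell_t/2\ge(\delta_{t-1}-\alpha_t)/4$, (26) follows.

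**Counting rounds.** Call a round *productive* if it satisfies (7) and $\delta_{t-1}>\max\{8\epsilon_t,1/n\}$. In such a round $\delta_t\le\frac78\delta_{t-1}$. The number of productive rounds is therefore at most

$$1+\frac{\log n}{\log(8/7)}\le8\iota\le N/4.$$

By Lemma 3, at least $N/2$ rounds satisfy (7) and are not productive. Each of them gives $\delta_N\le8\epsilon_t+1/n$. Averaging over these rounds,

$$J^*-J(\hat\pi)\le\delta_N+\max_{0\le t\le N}d_t\le\frac1n+\frac{16}N\sum_{t=1}^N\epsilon_t+\max_{0\le t\le N}d_t.$$

Hoeffding's inequality gives $\mathbb E\max_td_t\le C\sqrt{\iota/n}$. Averaging over agents and using (25), we obtain $\mathbb E[\mathrm{Gap}]\le C\iota\Delta$.

Each agent runs

$$T=n+N\big(H(3n+m)+2n\big)\le7NHn$$

episodes. Hence $\Delta^2=r^5H^2N\iota\Gamma/n\le Cr^7H^5\iota^3\Gamma/T$. The server is contacted $N(H+1)$ times. ∎

## H Proof of Theorem 2 (Lower Bound)

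**Construction.** The initial state $s$ is uniform on $[A]^M$, and the next state is a fixed terminal state. An action is a pair $(a,z)\in[A]\times\{\pm1\}$. For $j\in[M]$, let

$$\phi_j(s,(a,z))=\tfrac1{\sqrt2}\big(1,\ z\,\mathbf 1\{s_j=a\}\big).$$

This class has $D=A+1$. Put $\alpha=16\epsilon\le1/2$. An instance is specified by $j$ and by signs $w_1,\dots,w_K$. Agent $k$ receives reward $(1+X)/2$, where $X\in\{\pm1\}$ has mean $\alpha w_kz\,\mathbf 1\{s_j=a\}$. Assumption 1 holds with $\phi^*=\phi_j$ and $U=3$.

In each time slot, the algorithm chooses a nonempty set of agents, sees their states, chooses their actions, and sees their rewards. Each agent is used at most $T$ times. Let $\mathcal F_t$ be the history through slot $t$, with the algorithm's random seed included in $\mathcal F_0$.

Let $\mathbb P_j$ be the law under $j$ with independent uniform signs. Let $\mathbb P_0$ be the law when all rewards are fair coins.

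Let $c_{k,j}$ be the mean of $z\mathbf 1\{s_j=a\}$ under the output policy of agent $k$. That agent's gap is $\alpha(1-w_kc_{k,j})/2$. The assumed guarantee thus gives

$$\mathbb E_j\frac1K\sum_kw_kc_{k,j}\ge\frac78\qquad\text{for every }j.\tag{27}$$

**Learning a sign.** Fix $j$, and call an episode a *hit* if $a=s_j$. The likelihood factors over agents, so the signs remain independent given the history.

The posterior mean $\mu^k_t=\mathbb E_j[w_k\mid\mathcal F_t]$ is a martingale starting at zero. It moves only at hits of agent $k$. At such a hit, Bayes' rule changes it by

$$\frac{\alpha zX(1-\mu^2)}{1+\alpha\mu zX},$$

which has absolute value at most $2\alpha$. Hence its final value satisfies

$$\mathbb E(\mu^k_{\rm end})^2\le4\alpha^2\,\mathbb E[\text{number of hits of agent }k].\tag{28}$$

In particular, $\mathbb E_j[w_kc_{k,j}]\le\mathbb E_j|\mu^k_{\rm end}|\le2\alpha\sqrt T$. By (27),

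$$T\ge c/\epsilon^2.\tag{29}$$

**Few trunks can be targeted.** Let $\mathbf e_1,\dots,\mathbf e_A$ be the standard basis of $\mathbb R^A$. The functions $s\mapsto\mathbf e_{s_j}-\mathbf 1/A$ are orthogonal in $L^2(\eta;\mathbb R^A)$ and have norm at most one. For any randomized rule choosing $a$ from $s$, Bessel's inequality gives

$$\sum_j\big(\mathbb P(a=s_j)-1/A\big)^2\le1.\tag{30}$$

Let $q^k_{t,j}$ be the probability, given $\mathcal F_{t-1}$, that agent $k$ is used in slot $t$ and chooses $a=s_j$. It is the same function of the history under every law considered here.

By (30) and the triangle inequality, each agent has at most $A^2$ indices $j$ with $\sum_tq^k_{t,j}>2T/A$. Applying (30) to the output policy, each agent has at most $16$ indices with $|c_{k,j}|\ge3/4$.

Let $\mathcal E_j$ be the event that one of these two conditions holds for $j$ and some agent. Then $\sum_j\mathbf 1\{\mathcal E_j\}\le5KA^2$ on every history. We can therefore fix $j$ with

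$$\mathbb P_0(\mathcal E_j)\le5KA^2/M.$$

On the other hand, (27) gives $\frac78\le\frac34+\frac14\mathbb P_j(\mathcal E_j)$, so $\mathbb P_j(\mathcal E_j)\ge1/2$.

**Information gathered before targeting.** Define $\mathbb P'_j$ like $\mathbb P_j$, with one change. From the first slot $t$ at which $\sum_{t'\le t}q^k_{t',j}>2T/A$ for some $k$, all rewards become fair coins. This switch is determined by $\mathcal F_{t-1}$. It never occurs outside $\mathcal E_j$, so $\mathbb P'_j(\mathcal E_j)=\mathbb P_j(\mathcal E_j)$.

Put $x=2\alpha^2T/A$, and now let $\mu^k_t$ be the posterior mean under $\mathbb P'_j$. Inequality (28) holds with only the hits before the switch counted. By Doob's inequality,

$$\mathbb E'_j\max_t(\mu^k_t)^2\le\min\{1,16x\}.$$

A sign with mean $y$ has KL divergence at most $y^2$ from a fair sign. The chain rule gives

$$\mathrm{KL}(\mathbb P'_j\,\|\,\mathbb P_0)\le\alpha^2\sum_k\mathbb E'_j\sum_{t\text{ before the switch}}q^k_{t,j}(\mu^k_{t-1})^2\le Kx\min\{1,16x\},$$

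where both laws are restricted to the observed history.

Suppose that $20KA^2\le\sqrt M$. Data processing for the event $\mathcal E_j$ gives

$$\mathrm{KL}(\mathbb P'_j\,\|\,\mathbb P_0)\ge\frac12\log\frac M{5KA^2}-\log2\ge\frac14\log M.$$

Hence $x\ge c\big(\log M/K+\sqrt{\log M/K}\big)$. Together with (29), this proves the theorem in this case.

Suppose instead that $20KA^2>\sqrt M$. Since $M\ge A^{12}$,

$$\frac{A^2\log M}K\le\frac{20\log M}{M^{1/6}}\le C.$$

Then $\Gamma\le C$, and (29) alone proves the theorem. ∎

## I Proof of Corollary 2 (Transfer)

A transcript contains $NH$ trunks and $N$ lists. Each list has at most $1/\Delta$ entries, and each entry has at most $2\iota|\Phi_0|$ possible values. The set $\mathfrak T$ of possible transcripts therefore satisfies

$$\log|\mathfrak T|\le CNH(p+\iota)/\Delta.$$

Give each agent an independent seed that generates its MDP and all of its local randomness. For a fixed $\mathsf t\in\mathfrak T$, let $X^k(\mathsf t)\in[0,1]$ be the gap obtained by replaying $\mathsf t$ with the seed of agent $k$. These variables are i.i.d. across $k$. Denote their mean by $\bar X(\mathsf t)$.

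If $\hat{\mathsf t}$ is the actual transcript, the training gap of agent $k$ equals $X^k(\hat{\mathsf t})$. The expected gap of the new agent equals $\mathbb E\bar X(\hat{\mathsf t})$.

Every $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By (11),

$$\mathbb E\max_{\mathsf t\in\mathfrak T}\sum_k\big(\bar X(\mathsf t)/2-X^k(\mathsf t)\big)\le\log|\mathfrak T|.$$

Thus $\mathbb E\bar X(\hat{\mathsf t})\le2\,\mathbb E[\mathrm{Gap}]+2\log|\mathfrak T|/K$. Theorem 1, applied conditionally on the training MDPs, completes the proof. ∎
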